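# Almost All Balanced Sampling Patterns of Size o(N/log N) Are Universal for the Discrete Sine Transform Type-I Even with N Prime

Claude

*Autonomous unpublished manuscript*

***Abstract*—Folded arithmetic sequences (FAS) are known to be universal sampling patterns for the Discrete Sine Transform Type-I even (DST1e) of order N−1. We show how far this construction can be improved when N is an odd prime. A universal pattern of size p < N/2 must satisfy a simple parity condition, which we call balance. We prove that all but a proportion O(p log N/N) of the balanced patterns of size p are universal, and that exceptions occur. The same estimate holds for the Discrete Fourier Transform of order 2N. The proof uses rational interpolation modulo N and the recent Szemerédi–Trotter theorem over prime fields. For s up to a constant multiple of N/log⁵N, it yields universal patterns with O(s log⁴N) samples that have the restricted isometry property of order s and constant 1/2. Every FAS needs N/3 samples for this, even when s = 2. We also give explicit universal patterns with coherence O(√N log N/p), for p ≤ (N−1)/4, and for p ≤ (N−1)/2 if N ≡ 3 (mod 4).**

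***Index Terms*—Compressed sensing, universal sampling pattern, spark, DST, rational interpolation, incidence bounds.**

## I. INTRODUCTION

In compressed sensing, a sparse signal is often observed through a few coefficients of a trigonometric transform. A set of $p$ rows of the transform matrix is a *universal sampling pattern* if the resulting matrix has *maximum spark*, that is, if every $p$ of its columns are independent. These samples then determine every signal with at most $p/2$ nonzero entries.

For the Discrete Fourier Transform (DFT) of prime order, all patterns are universal by Chebotarëv's theorem [1], [2]. For any order, a universal pattern must be evenly distributed modulo each divisor of the order, and for prime powers this condition is sufficient [3], [4]. Sufficiency already fails for twice a prime: a counterexample of order 10 appears in [3].

For the Discrete Sine Transform Type-I even (DST1e) of order $N-1$, Domínguez-Jiménez [5] proved that the folded arithmetic sequence (FAS) obtained from $d,2d,\dots,pd$ is universal when $d$ is coprime to $2N$. This gives fewer than $N$ patterns of each size. For prime $N$, Garcia, Karaali and Katz [6] proved that all minors of $(\sin(2\pi ab/N))_{1\le a,b<N/2}$ are nonzero. This covers the DST1e submatrices whose rows have a single parity and whose columns have a single parity. Universal patterns must mix both parities, however, so the DST1e presents the same difficulty as the DFT of order $2N$.

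In this work we show that, for prime $N$ and $p=o(N/\log N)$, the natural necessary condition is almost always sufficient, for both transforms. To our knowledge, no such result was available for either of them. A direct union bound over sets of columns is of no use, because there are at least as many column sets as patterns. Instead, we reduce all column sets to $\lfloor p/2\rfloor$ determinants modulo $N$. We then prove that each of them vanishes with probability $O(\log N/N)$, using the incidence theorem of Lewko [7] (see also Miao and Xie [8]).

Section II introduces balanced patterns. Section III proves the main theorem. Section IV obtains well-conditioned universal patterns and compares them with FAS, and Section V concludes.

## II. BALANCED SAMPLING PATTERNS

Throughout, $N$ is an odd prime, $L=(N-1)/2$, and $\mathbb F$ is the field of $N$ elements. Logarithms are natural unless indicated, and implied constants are absolute. The DST1e matrix has entries $\sin(\pi kn/N)$, $1\le k,n\le N-1$. We write $\mathbf A_I$ for its submatrix with row set $I$.

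The number $\zeta=-e^{\mathrm i\pi/N}$ is a primitive $N$-th root of unity, and

$$\sin\frac{\pi kn}{N}=(-1)^{kn}\,\frac{\zeta^{kn}-\zeta^{-kn}}{2\mathrm i}. \tag{1}$$

We attach to row $k$ the *label*

$$(x,\varepsilon)=(k^2 \bmod N,\ (-1)^k).$$

Since $k$ and $N-k$ have opposite parities, each pair formed by a nonzero square of $\mathbb F$ and a sign labels exactly one row.

A pattern of size $p\le L$ is ***balanced*** if it contains no pair $\{k,N-k\}$ and its numbers of even and odd indices differ by at most one. Equivalently, its labels have distinct abscissae $x$, and their signs are split as evenly as possible. There are at least $\binom Lp\binom p{\lfloor p/2\rfloor}$ such patterns.

**Proposition 1:** *Every universal pattern of size $p\le L$ is balanced.*

*Proof:* Rows $k$ and $N-k$ are opposite on the $L$ even columns, so a universal pattern cannot contain both. Next, the sum of columns $n$ and $N-n$ is supported on the odd rows, and their difference on the even rows. Hence $\lfloor p/2\rfloor$ such pairs of columns can be independent only if there are at least $\lfloor p/2\rfloor$ rows of each parity. □

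### A. Example

The converse is false. Let $p$ be any even divisor of $N-1$ with $4\le p\le L$. Let $H=-H$ be the subgroup of $\mathbb F^\times$ of order $p$, and let $H'\ne H$ be one of its cosets. The pattern

$$I=\{k \text{ even}: k\in H\}\cup\{k\text{ odd}: k\in H'\}$$

is balanced and has size $p$. We show that it is not universal.

For $b\in\mathbb F$, put $\mathbf w_b=(\zeta^{kb}-\zeta^{-kb})_{k\in I}$, and obtain $\mathbf w'_b$ by multiplying its $k$-th entry by $(-1)^k$. By (1), for $b\neq0$ these are nonzero multiples of an even and an odd column of $\mathbf A_I$, respectively.

The sum $\sum_{a\in H}\zeta^{ka}$ depends only on the coset of $k$, so on $I$ it equals $\alpha+\beta(-1)^k$ for some constants $\alpha,\beta$. Here $\beta\ne0$, because $\zeta,\dots,\zeta^{N-1}$ are independent over $\mathbb Q$. Therefore

$$\sum_{a\in H}\mathbf w_{b+a}=\alpha\mathbf w_b+\beta\mathbf w'_b .$$

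Choose $a_0\in H\setminus\{\pm1\}$ and $b=-(1+a_0)/2$. The terms $a=1$ and $a=a_0$ cancel. What remains is a relation among at most $p$ columns, in which the only odd column has a nonzero coefficient.

For instance, when $N=13$, rows $\{3,8,11,12\}$ and columns $\{3,4,8,10\}$ form a singular matrix.

*Remark 1:* The DST1e matrix is a multiple of an orthogonal matrix. By Jacobi's identity for complementary minors, a pattern is universal if and only if its complement is. It is therefore enough to study $p\le L$.

## III. MAXIMUM SPARK FOR ALMOST ALL BALANCED PATTERNS

Our main result says that such examples are rare when $p=o(N/\log N)$.

**Theorem 1:** *There is an absolute constant $C_0$ such that, for every odd prime $N$ and every $1\le p\le L$, the proportion of balanced patterns of size $p$ that are not universal for the DST1e is at most*

$$C_0\,\frac{p\log N}{N}.$$

The proof rests on two lemmas. Given points $P_j=(x_j,\varepsilon_j)\in\mathbb F\times\{\pm1\}$, $1\le j\le p$, and $0\le m\le p$, let $D_m\in\mathbb F$ be the determinant whose $j$-th row is

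$$(1,\ x_j,\ \dots,\ x_j^{m-1},\ \ \varepsilon_j,\ \varepsilon_jx_j,\ \dots,\ \varepsilon_jx_j^{p-m-1}). \tag{2}$$

Multiplying row $j$ by $\varepsilon_j$ shows that $D_m=\pm D_{p-m}$. If the $x_j$ are distinct, then $D_0\ne0$ by Vandermonde's formula.

### A. Reduction modulo N

The first lemma adapts the reduction used to prove Chebotarëv's theorem in [1], [2].

**Lemma 1:** *Let $P_1,\dots,P_p$ be the labels of a pattern $I$ of size $p\le L$. If $D_m\neq0$ for all $0\le m\le p$, then $I$ is universal.*

*Proof:* Take $p$ columns of $\mathbf A_I$, of which $m$ are even. The Chebyshev polynomials of the second kind give

$$\frac{z^k-z^{-k}}{z-z^{-1}}=T_k(z+z^{-1}-2),\qquad T_k(y)=\sum_{r\ge0}\binom{k+r}{2r+1}y^r .$$

By (1), column $n$ is a nonzero multiple of $((-1)^{kn}T_k(y_n))_{k\in I}$, where $y_n=\zeta^n+\zeta^{-n}-2$.

Columns of the same parity have distinct nodes $y_n$. Invertible column operations therefore replace the values of $T_k$ in the even columns by its divided differences of orders $0,\dots,m-1$. Likewise, in the odd columns we obtain $(-1)^k$ times the divided differences of orders $0,\dots,p-m-1$. A divided difference of order $r$ of $T_k$ is an integer polynomial in the nodes, whose constant term is the coefficient of $y^r$ in $T_k$. In particular, the new determinant belongs to $\mathbb Z[\zeta]$.

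Apply the ring homomorphism $\mathbb Z[\zeta]\to\mathbb F$ with $\zeta\mapsto1$. It sends all nodes to $0$, so it sends a divided difference of order $r$ to

$$\binom{k+r}{2r+1}=\frac{k}{(2r+1)!}\prod_{l=1}^{r}(k^2-l^2).$$

Since $2r+1\le 2p-1<N$, this is $k$ times a polynomial over $\mathbb F$ of degree exactly $r$ in $k^2$. The image of the determinant is thus a nonzero multiple of $D_m$, and the chosen columns are independent. □

### B. Random rational interpolation

We use the following result [7, Theorem 1]: *$J$ points and $K$ distinct lines in $\mathbb F^2$ determine at most*

$$3(JK)^{2/3}+J+K+JK/N$$

*incidences.*

Suppose that $J\le2N$ and that each line contains at least $z\ge2$ of the points. If $z\ge6$, then $zK/2\le3(JK)^{2/3}+J$. If $z<6$, we use $K\le J^2$. In both cases,

$$K=O\left(N^2/z^3+N/z\right). \tag{3}$$

**Lemma 2:** *Let $X\subseteq\mathbb F$ have $M\ge N/3$ elements, and let $1\le p\le M/1000$. Draw $x_1,\dots,x_p$ uniformly from $X$ without replacement, and put $\varepsilon_j=(-1)^j$. Then, for each $0\le m\le p$,*

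$$\Pr(D_m=0)=O(\log N/N).$$

*Proof:* We may assume $1\le m\le p/2$. Put $e=p-2m\ge0$. We give each rational function a score that changes by one whenever a point is drawn. We then show that $D_m=0$ forces some score to climb from a negative value to at least $2$, and that this is unlikely.

*Step 1: Curves and scores.* For a nonzero pair $f=(U,V)$ of polynomials over $\mathbb F$, define its weight and its value at $P=(x,\varepsilon)$ by

$$\|f\|=\max(e+\deg U,\ \deg V),\qquad f(P)=U(x)-\varepsilon V(x),$$

with $\deg0=-\infty$. For two pairs, put $[f,f']=UV'-U'V$. This polynomial vanishes at the abscissa of every common zero of $f$ and $f'$, and

$$\deg\,[f,f']\le\|f\|+\|f'\|-e. \tag{4}$$

A *curve* is a coprime pair $g=(u,v)$, taken up to a scalar factor. Every nonzero pair is a polynomial multiple of a unique curve. Two nonzero pairs belong to the same curve exactly when their bracket is zero. By coprimality, the zeros of a curve have distinct abscissae.

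Call $P_j$ a *hit* for $g$ if $g(P_j)=0$, and a *miss* otherwise. If $\mu_i(g)$ is the number of misses among $P_1,\dots,P_i$, the *score* of $g$ at time $i$ is

$$h_i(g)=e+i-2\|g\|-2\mu_i(g).$$

It increases by one at a hit and decreases by one at a miss.

A multiple $ag$ vanishes at $P_1,\dots,P_i$ exactly when the polynomial $a$ vanishes at the abscissae of the misses. The least weight of such a nonzero multiple is therefore

$$\|g\|+\mu_i(g)=\tfrac12\,(e+i-h_i(g)). \tag{5}$$

Let $Z_i(g)$ be the set of zeros of $g$ in $(X\setminus\{x_1,\dots,x_i\})\times\{\pm1\}$. Distinct curves $g,g'$ share at least $i-\mu_i(g)-\mu_i(g')$ of the first $i$ points. Hence (4) gives

$$|Z_i(g)\cap Z_i(g')|\le-\tfrac12\,(h_i(g)+h_i(g')). \tag{6}$$

*Step 2: Two bad events.* If $D_m=0$, some nonzero pair with $\deg U<m$ and $\deg V<p-m$ vanishes at all $p$ points. Its weight is at most $(e+p)/2-1$. By (5), its curve $g$ has $h_p(g)\ge2$ and $\|g\|\le p$.

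This curve is not a pair of constants. Indeed, $(0,1)$ has final score $e-p<0$. Any other constant curve has initial score $-e$ and hits points of at most one sign, so its final score is at most $1$.

From now on we consider only nonconstant curves of weight at most $p$. For these, $u$ and $u\pm v$ are nonzero polynomials. Thus $\|g\|\ge\max(e,1)$, and

$$h_0(g)\le-\|g\|\le-1,\qquad |Z_i(g)|\le2\|g\|\le2p. \tag{7}$$

Put $t=\lceil\log_2M\rceil$ and $R=2\sqrt{tM}$. We claim that $D_m=0$ implies one of the following events, for some $g$ and $i$:

- **(a)** $h_i(g)=-1$, $\ 3\le|Z_i(g)|\le R$, and $h_p(g)\ge2$.
- **(b)** $h_i(g)=-t$, $\ |Z_i(g)|>R$, and $h_p(g)\ge2$.

Indeed, the score of the curve found above equals $-1$ at some time $i$. At least three hits follow, so $|Z_i(g)|\ge3$. If $|Z_i(g)|>R$, then (7) gives $h_0(g)\le-R/2\le-t$. The score then equals $-t$ at some time $i'\le i$, and $Z_{i'}(g)\supseteq Z_i(g)$. This proves the claim.

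*Step 3: The probability of a climb.* Condition on $P_1,\dots,P_i$. Let $h_i(g)=-\tau$ with $\tau\ge1$, and put

$$\theta(g)=4|Z_i(g)|/M\le1/125.$$

Final scores are even. So $h_p(g)\ge2$ requires $p-i=\tau+2+2l$ for an integer $l\ge0$, and at least $\tau+2+l$ further hits. Whatever the preceding draws, each later point is a hit with probability at most $|Z_i(g)|/(M-p)\le\theta(g)/2$. The conditional probability that $h_p(g)\ge2$ is therefore at most

$$2^{\tau+2+2l}\,(\theta(g)/2)^{\tau+2+l}\le2^{-l}\,\theta(g)^{\tau+2}.$$

Summing over $i$ amounts to summing over $l$, which costs a factor of at most $2$. It now suffices to prove, for every $i$ and every value of $P_1,\dots,P_i$, that

$$\sum_g\theta(g)^{\tau+2}=O(\log N/N). \tag{8}$$

Here $g$ runs over the curves satisfying the first two conditions of (a), with $\tau=1$, or of (b), with $\tau=t$.

*Step 4: Event (b).* We use the counting argument behind Johnson's bound [9]. Suppose that there are $K\ge1$ curves in the sum, and let $S=\sum_g|Z_i(g)|\ge KR$. The sets $Z_i(g)$ lie in a set of $2M$ points, and by (6) any two share at most $t$ points. The Cauchy–Schwarz inequality gives

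$$\frac{S^2}{2M}\le S+tK^2\le S+\frac{S^2}{4M}.$$

Thus $S\le4M$ and $K\le 4M/R\le M$. The sum in (8) is at most $M\cdot125^{-t}\le1/M$.

*Step 5: Event (a).* We show that the curves in the sum behave as lines in a plane. The description by two generators used here is standard in rational interpolation [10].

Assume that the sum is nonempty, and put $w=(e+i+1)/2$. For each curve $g$ in the sum, (5) gives a multiple $f_g$ of weight $w$ that vanishes at $P_1,\dots,P_i$. No nonzero multiple of smaller weight does so. In particular, $w$ is an integer and $w\ge e$.

The pairs of weight at most $w-1$, together with zero, form a space of dimension $(w-e)+w=i+1$. Some nonzero $f_1$ in this space therefore vanishes at $P_1,\dots,P_i$. It is not a multiple of any curve $g$ in the sum, so $[f_1,f_g]\ne0$.

Fix one of the pairs $f_g$, call it $f_2$, and put $Q(x)=\prod_{j\le i}(x-x_j)$. All brackets of these pairs are divisible by $Q$. By (4),

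$$\deg\,[f_1,f_g]\le i,\qquad \deg\,[f_g,f_2]\le i+1.$$

Hence $[f_1,f_g]$ and $[f_1,f_2]$ are nonzero constant multiples of $Q$. Cramer's rule,

$$f_g=\frac{[f_g,f_2]}{[f_1,f_2]}\,f_1+\frac{[f_1,f_g]}{[f_1,f_2]}\,f_2,$$

shows that $f_g$ is a nonzero scalar multiple of

$$(\alpha_g+\beta_gx)f_1-f_2$$

for some $\alpha_g,\beta_g\in\mathbb F$. Distinct curves give distinct pairs $(\alpha_g,\beta_g)$.

Let $P=(x,\varepsilon)\in Z_i(g)$. Then $f_2(P)=(\alpha_g+\beta_gx)f_1(P)$. Since $Q(x)\ne0$, the values $f_1(P)$ and $f_2(P)$ are not both zero, so $f_1(P)\neq0$. Consequently, the line $y=\alpha_g+\beta_gx$ contains at least $|Z_i(g)|$ distinct points of the set

$$\left\{\left(x,\ \frac{f_2(P)}{f_1(P)}\right):\ P=(x,\varepsilon)\in X\times\{\pm1\},\ f_1(P)\ne0\right\}.$$

This set does not depend on $g$ and has at most $2N$ points. Group the curves according to $z\le|Z_i(g)|<2z$, where $z$ runs over the powers of two in $[2,R]$. By (3),

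$$\sum_g|Z_i(g)|^3=O\Big(\sum_z(N^2+Nz^2)\Big)=O(N^2\log N+NR^2)=O(N^2\log N).$$

Multiplying by $(4/M)^3$ proves (8). □

### C. Proof of Theorem 1

By taking $C_0\ge3000$, we may assume $p\le L/1000$. Apply Lemma 2 to the set $X$ of nonzero squares, for which $M=L$.

If $p$ is even, the points $P_j$ label a uniformly random balanced pattern. If $p$ is odd, the pattern is uniform among the balanced ones with a majority of odd indices. The remaining balanced patterns arise by reversing all signs, which changes each $D_m$ at most by a sign.

A union bound over $1\le m\le p/2$ shows that all $D_m$ are nonzero outside a proportion $O(p\log N/N)$ of the balanced patterns. Lemma 1 completes the proof. □

**Corollary:** *Let $N$ be an odd prime and $1\le p\le N$. Consider the sets of $p$ rows of the DFT of order $2N$ whose indices are distinct modulo $N$, and whose numbers of even and odd indices differ by at most one. All but a proportion $O(p\log N/N)$ of them are universal.*

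*Proof:* Up to conjugation, the entries are $(-1)^{kn}\zeta^{kn}$, $0\le k,n<2N$. Repeat the proof of Lemma 1 with $T_k(y)=(1+y)^k$, nodes $y_n=\zeta^n-1$ and labels $(k\bmod N,(-1)^k)$. For $r<N$, the coefficient $\binom kr$ is a polynomial over $\mathbb F$ of degree exactly $r$ in $k$, so the same criterion results. Then apply Lemma 2 as above, with $X=\mathbb F$. □

These row sets are exactly the ones allowed by the necessary condition of [3].

*Remark 2:* The patterns produced by the proof can be certified in polynomial time. It is enough to compute $\lfloor p/2\rfloor$ determinants modulo $N$, instead of one minor for each set of $p$ columns.

## IV. COMPARISON WITH FOLDED ARITHMETIC SEQUENCES

Maximum spark guarantees uniqueness, but not resistance to noise. A matrix $\mathbf A$ has the *restricted isometry property* RIP$(s,\delta)$ if, for some scale $\lambda>0$ and all $s$-sparse $\mathbf y$,

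$$(1-\delta)\lambda\|\mathbf y\|_2^2\le\|\mathbf A\mathbf y\|_2^2\le(1+\delta)\lambda\|\mathbf y\|_2^2.$$

RIP$(2s,1/2)$ ensures stable recovery of $s$-sparse signals by basis pursuit [11, Ch. 6]. The *coherence* of $\mathbf A$ is the largest absolute inner product of two distinct normalized columns. Comparing the determinant and trace of a $2\times2$ Gram matrix shows that RIP$(2,\delta)$ forces coherence at most $\delta$.

**Proposition 2:** *For every $d$ coprime to $2N$ and every $p\le N/2$, the FAS matrix has coherence at least $\cos(\pi p/N)$. Hence a FAS with RIP$(2,1/2)$ has $p\ge N/3$.*

*Proof:* Up to row signs, the FAS matrix has entries $\sin(\pi djn/N)$, $1\le j\le p$ [5]. Choose the columns with $dn\equiv\pm1$ and $dn\equiv\pm2\pmod{2N}$. Up to sign, their entries are $a_j=\sin(\pi j/N)$ and $b_j=2\cos(\pi j/N)\,a_j$. Then $\langle\mathbf a,\mathbf b\rangle\ge2\cos(\pi p/N)\|\mathbf a\|_2^2$ and $\|\mathbf b\|_2\le2\|\mathbf a\|_2$. □

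Thus no choice of $d$ avoids a linear number of samples. Theorem 1 allows us to keep maximum spark with far fewer.

**Theorem 2:** *There are absolute constants $C_1,c_1>0$ with the following property. Let $N$ be an odd prime, $s\ge1$ and $0<\delta<1$, and let $p$ be even with*

$$C_1\delta^{-2}s\log^4N\le p\le c_1N/\log N.$$

*Then at least half of the balanced patterns of size $p$ are universal and have RIP$(s,\delta)$.*

*Proof:* Let $\mathbf O=\frac2{\sqrt N}(\sin(2\pi ab/N))_{1\le a,b\le L}$, which is orthogonal. For $\mathbf y\in\mathbb R^{N-1}$ and $1\le b\le L$, put

$$y'_b=y_b-y_{N-b},\qquad y''_b=(-1)^{b+1}(y_b+y_{N-b}).$$

The DST1e coefficients of $\mathbf y$ at $2a$ and $N-2a$ are $\frac{\sqrt N}2(\mathbf O\mathbf y')_a$ and $\frac{\sqrt N}2(\mathbf O\mathbf y'')_a$, respectively. If $\mathbf y$ is $s$-sparse, so are $\mathbf y'$ and $\mathbf y''$, and $\|\mathbf y'\|_2^2+\|\mathbf y''\|_2^2=2\|\mathbf y\|_2^2$.

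In a random balanced pattern, the even indices select a uniformly random set $B$ of $p/2$ rows of $\mathbf O$, and so do the odd indices. The pattern has RIP$(s,\delta)$ if both sets satisfy $\Delta(B)\le\delta$, where

$$\Delta(B)=\sup\left\{\left|\tfrac{2L}p\|\mathbf O_B\mathbf z\|_2^2-1\right|:\ \mathbf z\text{ is $s$-sparse},\ \|\mathbf z\|_2=1\right\}.$$

The entries of $\sqrt L\,\mathbf O$ are bounded by $\sqrt2$. For rows drawn independently and uniformly, the theorem on bounded orthonormal systems [11, Theorem 12.31], [12] gives $\Delta\le\delta/10$ with probability at least $1-L^{-\log^3L}$, provided that $p\ge C\delta^{-2}s\log^4L$ for an absolute constant $C$. We always have $\Delta\le2L$. For suitable $C_1$ and $c_1$, our hypothesis forces $\delta\ge N^{-1/2}$ and $N$ large, so $\mathbb E\Delta\le\delta/5$.

Now $\Delta$ is a convex function of the sum of the rank-one matrices of the selected rows. By Hoeffding's comparison theorem, in its matrix form [13], the expectation of such a function does not increase when sampling without replacement. By Markov's inequality, each of our two sets fails with probability at most $1/5$. Finally, for small $c_1$, universality fails with probability at most $1/10$ by Theorem 1. □

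Lemma 1 also gives a deterministic scheme. Let $\gamma$ be a primitive root modulo $N$. The ***folded geometric sequence*** consists of the unique indices $k_j\in\{1,\dots,N-1\}$ with

$$k_j\equiv\pm\gamma^j\pmod N,\qquad k_j\equiv j\pmod2.$$

For $N=11$ and $\gamma=2$, it begins $9,4,3,6,1$.

**Theorem 3:** *Let $N$ be an odd prime. Suppose that $p\le(N-1)/4$, or that $N\equiv3\pmod4$ and $p\le(N-1)/2$. Then $\{k_1,\dots,k_p\}$ is universal and has coherence $O(\sqrt N\log N/p)$.*

*Proof:* The labels are $(\gamma^{2j},(-1)^j)$. So row $j$ of (2) consists of the $j$-th powers of the nonzero elements

$$\gamma^{2r}\quad(0\le r<m),\qquad-\gamma^{2r'}\quad(0\le r'<p-m).$$

Each list has distinct terms, since $\gamma^2$ has order $L$. A coincidence between the lists means $\gamma^{2(r-r')}=-1$. This is impossible if $N\equiv3\pmod4$, and otherwise requires $|r-r'|\ge(N-1)/4$. Hence every $D_m$ is nonzero by Vandermonde's formula, and Lemma 1 applies.

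By (1), the inner product of columns $n$ and $n'$ is

$$\frac12\operatorname{Re}\sum_{j=1}^p(-1)^{j(n+n')}\left(\zeta^{(n-n')\gamma^j}-\zeta^{(n+n')\gamma^j}\right).$$

For $a\not\equiv0\pmod N$, the classical completion method [14] gives

$$\sum_{j=1}^p(\pm1)^j\zeta^{a\gamma^j}=O(\sqrt N\log N).$$

Indeed, the Fourier coefficients of the indicator of $\{1,\dots,p\}$ modulo $N-1$ have absolute sum $O(\log N)$, and each resulting complete sum is a Gauss sum of modulus at most $\sqrt N$.

The case $a\equiv0$ arises only when $n=n'$, where it contributes $p/2$, and when $n+n'=N$, where it contributes an alternating sum of size $O(1)$. The Gram matrix therefore differs entrywise from $(p/2)$ times the identity by $O(\sqrt N\log N)$, which proves the coherence bound. □

*Remark 3:* When $p$ is proportional to $N$, this coherence is within a factor $O(\log N)$ of the Welch lower bound [11, Ch. 5]. Without the alternating signs, matrices with entries $\zeta^{n\gamma^j}$ are the Moore matrices that underlie Gabidulin codes in characteristic zero [15].

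## V. CONCLUSIONS

For prime $N$ and $p=o(N/\log N)$, we have shown that the universal patterns of the DST1e are the balanced ones, apart from a vanishing proportion of exceptions. The same holds for the DFT of order $2N$. For $s$ up to a constant multiple of $N/\log^5N$, maximum spark and stable recovery can therefore be obtained together from $O(s\log^4N)$ DST1e samples. Folded geometric sequences provide an explicit alternative, with nearly optimal coherence for sizes proportional to $N$ within the range of Theorem 3.

Theorem 1 gives no information once $p$ exceeds a constant multiple of $N/\log N$, and it does not cover composite $N$. These cases remain open here, as does an exact description of the exceptional patterns.
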